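\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}

\title{One Shared Bit in Pandora's Box:\\ PSPACE-Completeness of Search with a Common Component}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
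Costly search among independent candidates is solved by an index. We show that the problem
becomes PSPACE-complete when the candidates share a single hidden bit. This holds when every
box has one stage and two possible readings, only one reading can be kept, and all numbers are
written in unary. It is PSPACE-complete even to distinguish instances where stopping at once is
optimal from instances where search gains an inverse-polynomial amount. Under standard
complexity assumptions, the optimal value therefore has no fully polynomial approximation
scheme and no multiplicative approximation, and on some instances no policy of polynomial size
earns an inverse-polynomial fraction of it. Hardness persists as the sharing becomes weak. The
regret of the recomputed index is known to be quadratic in the strength of sharing, and we show
that no efficient policy attains a higher order. The optimal first inspection, as a function of
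the prior, can encode any PSPACE predicate and can switch exponentially often. The
hardness result extends to Weitzman's model with equal costs and to sequential testing of two
simple hypotheses with single-use binary tests.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A searcher who pays for evaluations must choose what to evaluate and when to stop. For
independent boxes, \citet{weitzman1979} settles both questions with one number per box, and
\citet{xie2024pbgi} turn that number into an acquisition function for Bayesian optimization.
\citet{vu2026staged} treat candidates that are evaluated in stages. In their model only the
readings in a designated \emph{collectable set} can be kept, while the others, such as
low-fidelity proxies, only inform later decisions. An index is again optimal under independence.

Surrogate models are useful because candidates are not independent. \citet{vu2026staged}
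therefore also study candidates that are independent only conditionally on a hidden
\emph{common component}. They show that no rule based on separate candidate laws is always
optimal, that the best first inspection can switch three times as the prior on a binary
component varies, and that the recomputed index loses little when sharing is weak. This leaves
open whether some other tractable rule replaces the index. A binary component is the most
favorable case. All that the candidates reveal about one another is then summarized by one
posterior probability, so one might expect a corrected index, a dynamic program over that
probability, or a trained network to solve the problem to any desired accuracy in polynomial time.

We prove that, under standard complexity assumptions, none of them does. Let $\Theta$ be a
hidden bit, and let $N$ boxes have Bernoulli readings that are independent given $\Theta$. One
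reading is collectable and the others are proxies. All probabilities and costs have polynomially
bounded numerators and denominators. Writing $V^\star$ for the optimal expected reward less
cost, we show that it is PSPACE-complete to distinguish
\[
 V^\star=0 \qquad\text{from}\qquad V^\star\ge 1/\operatorname{poly}(N)
\]
(Theorem~\ref{thm:main}). In the first case stopping at once is the only optimal action.
If the bit were known, the same instance would be solved by a single comparison.

Both the complexity class and the size of the gap matter. NP-hardness would leave room for a
simple optimal rule whose parameters are hard to find. An exponentially small gap would leave
room for a fully polynomial approximation scheme. The theorem excludes both: unless the
polynomial hierarchy collapses, near-optimal policies need not have short descriptions,
however much computation is spent on finding them (Corollary~\ref{cor:policies}). It also shows
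that the quadratic order of the index's regret in the strength of sharing is the best available
to any efficient policy (Corollary~\ref{cor:order}). The same construction shows that the three
switches found by \citet{vu2026staged} are the beginning of a general phenomenon: the first
inspection can compute any PSPACE predicate of the digits that specify the prior
(Theorem~\ref{thm:prior}).

The proof uses the posterior as a program counter and the set of unopened boxes as memory. Its
main difficulty is that the searcher may open boxes in any order, and the posterior does not
depend on that order. We enforce an order through stopping. A typical box moves the posterior by
a prescribed small step, but rarely it sends the posterior to a distant region reserved for that
box, where stopping is attractive. The landing point records the value of the counter at which
the box was opened, so the payoff there can penalize an opening out of turn. Such a payoff is
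not convex, whereas the value of a terminal decision must be convex in the belief. We add a
large quadratic and cancel it exactly through the opening costs. Further two-outcome boxes then
reduce the resulting convex payoff to one accept-or-reject decision.

\subsection{Contributions}
\label{sec:contributions}
We give (i) an embedding of polynomial-space games against nature into the costly observation
of a sum of independent two-point variables; (ii) PSPACE-completeness of search with one shared
bit, with unary data and an inverse-polynomial gap; (iii) a universality theorem for the first
inspection as a function of the prior; and (iv) consequences for approximation, policy size,
weak sharing, equal-cost search and two-hypothesis sequential testing.

\subsection{Related work}
\label{sec:related}

\citet{chawla2020} study correlated boxes, and \citet{gergatsouli2023} analyze a
posterior-updated Weitzman rule, both against benchmarks that do not adapt the order of
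inspection. Closest to our model is \citet{chawla2023}. They relate fully adaptive search over
explicitly listed scenarios to Uniform Decision Tree, and give a constant-factor approximation
for the minimization objective under a fixed number of separated product components. Hardness
inherited from covering and decision-tree problems needs a growing number of scenarios, whereas
we use two product components. With independent alternatives, NP-hardness arises once an
alternative offers a choice of actions, as in nonobligatory inspection \citep{fu2023} and Markov
search \citep{bowers2025}. Our boxes offer no such choice.

Choosing experiments to decide between hypotheses goes back to \citet{wald1947} and
\citet{chernoff1959}. Our intermediate problem, paying to observe summands before accepting or
rejecting their sum, is the attribute model of \citet{klabjan2014}. \citet{krause2009} prove that
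evaluating the information in a fixed set of observations is \#P-hard in naive Bayes models, and
that optimizing it is $\mathsf{NP}^{\mathsf{PP}}$-hard on polytrees. The first of these results
concerns exact evaluation; the value of a given efficient policy can be estimated to
inverse-polynomial accuracy by sampling. PSPACE-hardness is known for partially observed
decision processes with many hidden states \citep{papadimitriou1987}, for variants of stochastic
packing \citep{dean2005}, and for approximating optimal online matching
\citep{papadimitriou2021}. We know of no earlier PSPACE-hardness result for Pandora's box with a
bounded number of product components, or for testing a bounded number of hypotheses with
conditionally independent tests.

Several ingredients below are standard. Stochastic formula games are due to
\citet{papadimitriou1985}, and scoring them by a random clause follows \citet{condon1997}. Their
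gap comes here from the theorem of \citet{shamir1992}. Recording a truth value by consuming one
of two resources is the device behind generalized geography \citep{schaefer1978}, also used by
\citet{papadimitriou2021}. We use Wald's identities and the correspondence between convex
functions and scoring rules \citep{savage1971}. The new step is Proposition~\ref{prop:embed},
which imposes position-dependent rules on observations that are freely ordered, independent and
two-valued.

\paragraph{Organization.}
Section~\ref{sec:setting} sets up the model and two auxiliary problems.
Section~\ref{sec:main} builds the reduction and proves the completeness theorem.
Section~\ref{sec:prior} varies the prior, Section~\ref{sec:consequences} derives the
consequences for policies and for related models, and Section~\ref{sec:conclusion} concludes.
Two standard arguments are in Appendix~\ref{app:standard}.

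\section{The One-Bit Pandora's Box}
\label{sec:setting}

\paragraph{Boxes, the common bit and the collectable set.}
A hidden bit $\Theta\in\{-1,+1\}$ has prior $p=\Prob(\Theta=+1)$. Given $\Theta=\theta$, the
readings $Y_1,\ldots,Y_N\in\{0,1\}$ are independent, with $\Prob(Y_i=1\mid\Theta=\theta)=p_i^\theta$.
Opening box $i$ costs $c_i$ and reveals $Y_i$. The searcher opens boxes in any adaptive order,
each at most once, and may stop at any time. Boxes in a fixed set $\cK$ are \emph{collectable};
the others are \emph{proxies}. We call this a \emph{one-bit instance}. It is the model of
\citet{vu2026staged} with one-stage ladders and a binary common component. Its \emph{sharing
strength} is
\[
 \Lambda=\max_i\,|p_i^{+}-p_i^{-}|.
\]

\paragraph{Utility and action values.}
Utility is the largest collectable reading seen, or zero if there is none, less the costs paid.
Let $V^\star$ be the optimal expected utility and $Q^\star(i)$ the optimum among policies that
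open box $i$ first. Thus $V^\star=\max\{0,\max_iQ^\star(i)\}$. All problems in this paper are
finite, so deterministic policies attain these optima.

\begin{assumption}[Data and encoding]\label{assm:data}
All data are rational, with $0<p,p_i^\theta<1$ and $0<c_i\le1$. An instance is \emph{unary} if
every numerator and denominator is written in unary. Reductions are polynomial-time and many-one.
\end{assumption}

\begin{proposition}[Polynomial space]\label{prop:space}
The numbers $V^\star$ and $Q^\star(i)$ can be computed exactly in polynomial space, even when the
data are written in binary.
\end{proposition}
The proof is in Appendix~\ref{app:standard}.

\paragraph{Signal problems.}
A \emph{signal problem} has a starting score $b$, independent mean-zero two-point variables
$X_i$ with costs $c_i\ge0$, and a payoff function $u$. The player adaptively observes signals,
each at most once. The \emph{score} $Z$ is $b$ plus the sum of the observed signals. On
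stopping, the player receives $u(Z)$ less the costs paid. A \emph{call problem} is a signal
problem with $u(Z)=Z^+$ and positive costs.

Suppose a policy observes $i_0,\ldots,i_{\tau-1}$ and has successive scores $Z_0,\ldots,Z_\tau$.
Each new signal is independent of the past, so telescoping gives
\begin{equation}
 \E\Bigl[u(Z_\tau)-\sum_{k<\tau}c_{i_k}\Bigr]=u(Z_0)+\E\sum_{k<\tau}\Delta_{i_k}(Z_k),
 \qquad \Delta_i(Z)=\E\,u(Z+X_i)-u(Z)-c_i .
 \label{eq:telescope}
\end{equation}
Linear and quadratic payoffs give Wald's identities,
\begin{equation}
 \E Z_\tau=Z_0,\qquad \E Z_\tau^2=Z_0^2+\E\sum_{k<\tau}\Var X_{i_k}.
 \label{eq:wald}
\end{equation}

\paragraph{Formula games.}
A \emph{formula game} has Boolean variables $v_1,\ldots,v_r$, each designated \emph{chosen} or
\emph{drawn}, and a list of $2^\ell$ disjunctive clauses, with $\ell\ge1$. The variables are set
in order and in public, chosen ones by the player and drawn ones by fair coins. A uniformly
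random clause is then selected, and the player wins if it is satisfied. The value of the game is
the largest winning probability.

\begin{lemma}[Games for polynomial space]\label{lem:formula}
Let $\cL\in\PSPACE$.
\begin{enumerate}
\item[(i)] From a string $w$ one can construct in polynomial time a formula game with value $1$
if $w\in\cL$ and value at most $1-2^{-\ell-1}$ otherwise.
\item[(ii)] From $k$ one can construct in time polynomial in $k$ a formula game whose first $k$
variables are chosen. After they are set to $w\in\{0,1\}^k$, its value is as in (i).
\end{enumerate}
\end{lemma}
Appendix~\ref{app:standard} derives this from Shamir's theorem. The clauses are listed
explicitly, so the gap $2^{-\ell-1}$ is inverse-polynomial.

\section{Main Results}
\label{sec:main}

We pass from formula games to games with one counter, then to call problems, and finally to
one-bit instances.

\subsection{Counter games}
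\label{sec:counter}

\begin{definition}[Counter game]\label{def:counter}
A counter game has $m\ge1$ coins, jobs $1,\ldots,J$, a finite goal set $F\subset\mathbb Z$ and a
target $y\in[0,1]$. Job $i$ has a positive integer step $d_i$, a rational mark $o_i\ge0$, and a
finite nonempty set $\cA_i\subset\mathbb Z$ of positions at which it is \emph{permitted}. The
marks sum to at most one, and distinct points of any one $\cA_i$ are at least $4m$ apart.

The counter $t$ starts at zero. A \emph{move} either tosses an unused coin, which adds $\pm1$ to
$t$ with equal probabilities, or runs an unused job $i$ with $t\in\cA_i$, which adds $d_i$ to $t$.
The player may quit at any time and then receives
\begin{equation}
 \mathbf 1\{t\in F\}-e^2\in[-1,1],\qquad e=\sum_{i\text{ run}}o_i-y.
 \label{eq:quit}
\end{equation}
The value is the largest expected payoff.
\end{definition}

The marks and the target are needed only in Section~\ref{sec:prior}. For
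Theorem~\ref{thm:main} they are zero, and the player simply tries to reach $F$.

\paragraph{Encoding a formula game.}
Let $m$ be $\ell$ plus the number of drawn variables, and put $P=4m+6$. Place a \emph{station}
for variable $v_j$ at position $(j-1)P$. Take a complete binary tree with nodes
$h=1,\ldots,2^{\ell+1}-1$, where $h$ has children $2h$ and $2h+1$, and place a station for node
$h$ at $(r+2h-2)P$. Identify its leaves with the clauses. Stations of chosen variables are
\emph{choice stations}. Stations of drawn variables and of inner tree nodes are \emph{chance
stations}. The jobs are as follows.
\begin{itemize}
\item A chance station at $a$ has \emph{ports} $0$ and $1$ at positions $a-1$ and $a+1$. A choice
station at $a$ has ports $0$ and $1$ at $a+1$ and $a+2$. It also has two \emph{selector} jobs,
with steps $1$ and $2$, permitted only at $a$.
\item Each port has a \emph{link} job, permitted at that port, whose step leads from the port to
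the position of the next station. After $v_j$ the next station is $v_{j+1}$, or the root if
$j=r$. After port $\beta$ of inner node $h$ it is node $2h+\beta$.
\item The link of port $\beta$ of $v_j$ is also permitted at the position of every leaf whose
clause is satisfied by $v_j=1-\beta$.
\end{itemize}
Let $F$ consist of the integers within distance $2$ of $a+P$ for some leaf position $a$. All
steps are positive, the spacing condition holds, and all integers are polynomially bounded in the
size of the formula game.

\begin{lemma}[Winning plays]\label{lem:counter}
A play ends in $F$ if and only if it has the following form. It passes the variable stations in
order and descends the tree to a leaf, using one selector and one link at each choice station and
one coin and one link at each chance station. It then runs one more link and quits. This last
link is available if and only if the ports used at the variable stations form an assignment that
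satisfies the leaf's clause.

Consequently the largest probability of ending in $F$ equals the value of the formula game. The
same holds after any initial sequence of chosen variables has been fixed.
\end{lemma}
\begin{proof}
From its arrival at a station until the next link, the counter is changed only by coins and by
that station's selectors, so it stays within $m+3$ of the station. Indeed, every permitted
position and every goal lies within $2$ of a multiple of $P$, and $P>m+5$, so no goal and no
position belonging to another station can be reached in the meantime. Stations are therefore
visited in the stated order, and $F$ can be reached only after a link is run from a leaf
position $a$. That link has step $P+1$, $P-1$ or $P-2$ and lands in $F$. Since $a+P$ is not a
station, no job can be run afterwards.

The counter arrives exactly at each station's position. No job is permitted at the position of a
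chance station, so leaving it takes at least one coin. Every route to a leaf has $m$ chance
stations, and there are only $m$ coins. A play ending in $F$ thus tosses exactly one coin at each
chance station and none elsewhere. Without coins, a choice station is left by one selector
followed by one link. This gives the stated form.

At the leaf, the link of port $\beta$ of $v_j$ is unused exactly when the play went through port
$1-\beta$. Hence an unused permitted link exists exactly when the clause is satisfied. While a
play has the stated form, it offers the same choices and information as the formula game. Once
it departs from that form it cannot end in $F$. The two winning probabilities are therefore equal.
\end{proof}

\subsection{Embedding in a sum of independent signals}
\label{sec:embed}

A call problem has no permitted sets, its increments have mean zero, and its payoff is fixed.
It can nevertheless reproduce any counter game.

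\begin{proposition}[Embedding]\label{prop:embed}
Consider a counter game and an integer $R\ge1+m+\sum_id_i$ with $\cA_i\subseteq[-R,R]$ for all
$i$. Let $1/\xi$ be a positive integer. One can construct signals and costs, including one signal
for each coin and each job, and numbers $M\ge1$ and $\omega,s\in(0,1)$, none depending on the
target $y$, with the following properties. Put $b=-\omega y$ and $a(y)=M+b/2+b^2/(8M)$. In the
call problem started at $b$:
\begin{enumerate}
\item[(i)] the optimal value is within $s\xi$ of $a(y)+s\nu$, where $\nu$ is the value of the game;
\item[(ii)] if a move is available at the start of the game and forcing it gives value $\nu'$,
then forcing its signal first gives a value within $s\xi$ of $a(y)+s\nu'$;
\item[(iii)] every other first action, including stopping, has value at most $a(y)+s\nu_0$, where
$\nu_0$ is the payoff from quitting the game at once.
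\end{enumerate}
There are $O(R^2)$ signals. The construction takes time polynomial in $R$, $\log(1/\xi)$ and the
binary length of the game. If the marks are zero, all numerators and denominators are bounded by
a polynomial in $R/\xi$.
\end{proposition}

\begin{proof}
We first allow an arbitrary payoff function, then make it convex, and then replace it by $Z^+$.

\emph{1. Enforce the permitted sets.}
Put
\[
 D=3R/\xi,\qquad \lambda=1+JD,\qquad H=5R\lambda^2,\qquad \omega=1/(H+2).
\]
A coin becomes a fair $\pm1$ signal of cost zero. Job $i$ becomes the signal
\[
 X_i=\begin{cases}
 d_i+\omega o_i &\text{with probability }1-\delta_i\quad\text{(a \emph{pass})},\\
 -iD+\omega o_i &\text{with probability }\delta_i\quad\text{(an \emph{exit})},
 \end{cases}
 \qquad \delta_i=\frac{d_i+\omega o_i}{d_i+iD},
\]
of cost $\delta_iH$. This signal has mean zero, and
\begin{equation}
 \delta_i\ge1/\lambda,\qquad \sum_i\delta_i\le R/D=\xi/3.
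 \label{eq:delta}
\end{equation}
Let $\cZ=\{t-iD:\ t\in\mathbb Z,\ |t|\le R,\ 0\le i\le J\}$. The pair $(t,i)$ is determined by
$t-iD$ because $D>2R$. Define $f$ on $\cZ$ by
\[
 f(t)=\mathbf 1\{t\in F\},\qquad f(t-iD)=H-2\lambda\dist(t,\cA_i)\quad(i\ge1).
\]
The distance is at most $2R$, so $0\le f\le H$. Use the payoff
\[
 g(Z)=\max_{z\in\cZ}\Bigl\{f(z)-\frac{(Z-z)^2}{\omega^2}\Bigr\}\le H .
\]
If $Z=z+\omega e$ with $z\in\cZ$ and $|e|\le1$, the term for $z$ is $f(z)-e^2\ge-1$. Every other
term is at most $H-(1/\omega-1)^2=H-(H+1)^2<-1$. Hence
\begin{equation}
 g(z+\omega e)=f(z)-e^2 .
 \label{eq:round}
\end{equation}

Before the first exit the score is $t+\omega e$, where $t$ and $e$ are as in
Definition~\ref{def:counter}, except that a job may now be run where it is not permitted. Still
$|t|\le R$ and $|e|\le1$. By~\eqref{eq:round}, stopping pays exactly the quitting
payoff~\eqref{eq:quit}.

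Suppose the first exit occurs when job $i$ is run at counter value $t$. Let $E$ be the optimal
continuation value after this exit, excluding sunk costs. We claim
\begin{equation}
 H-1\le E\le H\quad\text{if }t\in\cA_i,\qquad\qquad E\le H-2\lambda\quad\text{if }t\notin\cA_i .
 \label{eq:exit}
\end{equation}
As long as only coins are observed after the exit, the score is $t'-iD+\omega e$ with $|t'|\le R$,
where $t'-t$ is the sum of those coins and $e$ includes the mark of job $i$. Stopping then pays
\[
 H-2\lambda\dist(t',\cA_i)-e^2\ \ge\ H-5R\lambda .
\]
Another job would cost at least $H/\lambda=5R\lambda$, and no payoff exceeds $H$. We may therefore
assume that only coins are observed after the exit. If $t\in\cA_i$, stopping immediately gives at
least $H-1$, which proves the first case.

If $t\notin\cA_i$, let $t'$ denote the value at stopping. Then $|t'-t|\le m$ and $\E t'=t$. If
$\dist(t,\cA_i)>m$, then $\dist(t',\cA_i)\ge1$ always. Otherwise some $a\in\cA_i$ has
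$1\le|t-a|\le m$. Then $|t'-a|\le2m$, so the spacing condition makes $a$ a nearest point of
$\cA_i$ to $t'$. Jensen's inequality gives $\E\dist(t',\cA_i)=\E|t'-a|\ge|t-a|\ge1$. This
proves the second case of~\eqref{eq:exit}.

Let $U(S)$ be the optimal continuation value at a state $S$ before the first exit. If $S'$ is
the state after job $i$ passes, the value of observing that job at $S$ is
\begin{equation}
 \delta_i(E-H)+(1-\delta_i)U(S').
 \label{eq:job}
\end{equation}
Backward induction gives $U\le1$, and the option of stopping gives $U\ge-1$. If the job is not
permitted, \eqref{eq:delta} and~\eqref{eq:exit} bound~\eqref{eq:job} above by $-2+1=-1$, so stopping is
at least as good. If it is permitted, \eqref{eq:job} is within $2\delta_i$ of $U(S')$. Coins and
stopping act exactly as in the game. A second backward induction now shows that $U(S)$, and the
value of each move available at $S$, differ from their counterparts in the game by at most
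$2\sum_{i\text{ unused}}\delta_i\le\xi$.

\emph{2. Make the payoff convex.}
Put $M=R+J^2D$ and $s=\omega^2/(8M)$. Then $|z|\le M$ on $\cZ$, and
$|b|+\sum\max|X_i|\le M$, where the sum is over coins and jobs. Replace the payoff $g$ and each
cost $c_i$ of Step~1 by
\[
 u(Z)=M+\frac Z2+\frac{Z^2}{8M}+s\,g(Z),\qquad s\,c_i+\frac{\Var X_i}{8M}>0 .
\]
By~\eqref{eq:wald}, a policy that had value $x$ in Step~1 now has value exactly $a(y)+sx$.
The quadratic terms in $u$ cancel, leaving
\[
 u(Z)=\max_{z\in\cZ}\{\alpha_zZ+\beta_z\},\qquad
 \alpha_z=\frac12+\frac z{4M}\in\Bigl[\frac14,\frac34\Bigr],\qquad
 \beta_z=M+sf(z)-\frac{z^2}{8M}\in[0,2M].
\]
The line for $z=0$ shows that $u(Z)\ge M+Z/2\ge Z^+$ whenever $|Z|\le M$.

\emph{3. Replace each line by a signal.}
Let $N_1=m+J+|\cZ|$ and $K=64MN_1$. Keep the signals and costs of Step~2, and change the payoff
to $Z^+$. For each $z\in\cZ$ add a mean-zero \emph{closing signal}
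\[
 X_z=\begin{cases}K(1-\alpha_z)&\text{with probability }\alpha_z,\\
 -K\alpha_z&\text{with probability }1-\alpha_z,\end{cases}
 \qquad c_z=h_z-\beta_z,\qquad h_z=K\alpha_z(1-\alpha_z).
\]
Its cost is positive because $h_z\ge3K/16>2M$. For $|Z|\le M$, its first outcome makes the score
positive and its second makes it negative, so
\begin{equation}
 \E(Z+X_z)^+-c_z=\alpha_zZ+\beta_z .
 \label{eq:closing}
\end{equation}

We show that stopping is optimal after the first closing signal, using the net gains $\Delta$
of~\eqref{eq:telescope} for the payoff $Z^+$. The function $\E(Z+X_z)^+-Z^+$ equals
$(h_z-\alpha_z|Z|)^+$ for $Z\le0$ and $(h_z-(1-\alpha_z)Z)^+$ for $Z\ge0$. Therefore
\[
 \Delta_z(Z)\le2M\ \text{ for all }Z,\qquad
 \Delta_z(Z)\le2M-K/32=-2M(N_1-1)\ \text{ for }|Z|\ge K/8 .
\]
A coin or job has $\Delta_i\le\E|X_i|\le M$ everywhere. Between the first and second closing
signals, the score keeps its sign and has magnitude at least $K/4-M\ge K/8$. Coins and jobs
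observed in that period thus have $\Delta_i=-c_i<0$. A second closing signal has net gain at most
$-2M(N_1-1)$, and it is followed by fewer than $N_1$ signals, each with net gain at most $2M$. On
every path, the net gains after the first closing signal therefore sum to at most zero.
By~\eqref{eq:telescope}, stopping is optimal at that point.

Before any closing signal we have $|Z|\le M$. By~\eqref{eq:closing}, the best of stopping and
observing a closing signal is then worth exactly $u(Z)$. On these states the Bellman recursion
of the call problem is thus the same as that of Step~2. Statements (i)--(iii) follow from
Steps~1 and~2.

Finally, $m,J\le R$ gives $N_1=O(R^2)$. Each probability, signal value and cost is obtained by a
bounded number of arithmetic operations from at most one mark and from integers bounded by a
polynomial in $R/\xi$. This gives the size bounds.
\end{proof}

\subsection{From signals to a shared bit}
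\label{sec:bit}

Weak evidence about a bit accumulates almost additively. This turns a call problem into a
one-bit instance.

\begin{lemma}[Transfer]\label{lem:transfer}
Consider a call problem and an integer $\bar M\ge1$ that bounds both $|b|+\sum_i\max|X_i|$ and
$\sum_ic_i$. For rational $0<\varepsilon\le1/(2\bar M)$, define a one-bit instance with prior
$p=(1+\varepsilon b)/2$ as follows. Signal $i$ becomes a proxy with cost $\varepsilon^2c_i/2$,
reading $\mathbf 1\{X_i>0\}$ and conditional law
\[
 \Prob(X_i=x\mid\Theta=\theta)=(1+\theta\varepsilon x)\,\Prob_0(X_i=x),
\]
where $\Prob_0$ is the law in the call problem. There is one collectable \emph{prize box}, of
cost $1/2$, which reads one with probability $(1+\theta\varepsilon)/2$. Then
$\Lambda\le\varepsilon\bar M$, and $p_i^+>p_i^-$ for every box. For a proxy $i$, the number
$2Q^\star(i)/\varepsilon^2$ is within $2\varepsilon\bar M^2$ of the value of forcing signal $i$
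first in the call problem. For the prize box it equals $b$.
\end{lemma}
\begin{proof}
The conditional laws are positive, and they sum to one because the signals have mean zero. The
difference $p_i^+-p_i^-$ is $\varepsilon\E_0|X_i|$ for a proxy and $\varepsilon$ for the prize
box.

After the prize box is opened, nothing collectable remains and stopping is optimal. Given
$\Theta=\theta$, that box has expected net reward $\theta\varepsilon/2$. Opening it first is
therefore worth $\varepsilon^2b/2$. In general, a policy consists of a policy for observing
signals and a final decision $I\in\{0,1\}$ on whether to open the prize box.

Fix a complete history of observed signals, with score $Z$ and total cost $C$ in the call
problem. Its joint probability with $\Theta=\theta$ is its $\Prob_0$-probability multiplied by
\[
 L_\theta=\tfrac12(1+\theta\varepsilon b)\prod_{i\text{ observed}}(1+\theta\varepsilon X_i)
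 =\tfrac12(1+\theta\varepsilon Z+r_\theta),\qquad
 |r_\theta|\le e^{\varepsilon\bar M}-1-\varepsilon\bar M\le\varepsilon^2\bar M^2 .
\]
The expected utility of the policy is thus
\[
 \E_0\sum_\theta L_\theta\Bigl(\frac{I\theta\varepsilon}2-\frac{\varepsilon^2C}2\Bigr)
 =\frac{\varepsilon^2}2\,\E_0\Bigl[IZ-C+I\,\frac{r_+-r_-}{2\varepsilon}-C\,\frac{r_++r_-}2\Bigr].
\]
The last two terms in the bracket have total magnitude at most
$\varepsilon\bar M^2+\varepsilon^2\bar M^3\le2\varepsilon\bar M^2$. Maximizing over policies with
a given first signal, and using $\max_IIZ=Z^+$, proves the claim.
\end{proof}

\begin{theorem}[Completeness with one shared bit]\label{thm:main}
Given a unary one-bit instance and a unary rational $\gamma>0$, it is PSPACE-complete to
distinguish the following two cases:
\begin{enumerate}
\item[(a)] $V^\star\ge\gamma$;
\item[(b)] $Q^\star(i)\le-\gamma$ for every box, so that $V^\star=0$ and stopping is uniquely optimal.
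\end{enumerate}
Hardness holds with exactly one collectable box and with $p_i^+>p_i^-$ for all $i$.

More precisely, for every $\cL\in\PSPACE$ there is a polynomial $\rho$ with the following
property. From a string $w$ and any integer $1/\varepsilon\ge\rho(|w|)$ one can construct, in time
polynomial in $|w|$ and $1/\varepsilon$, such an instance with
\begin{equation}
 N\le\rho(|w|),\qquad \Lambda\le\rho(|w|)\,\varepsilon,\qquad \gamma\ge\varepsilon^2/\rho(|w|),
 \label{eq:quant}
\end{equation}
which satisfies (a) if $w\in\cL$ and (b) otherwise.
\end{theorem}
\begin{proof}
Membership is Proposition~\ref{prop:space}. For hardness, take the formula game of
Lemma~\ref{lem:formula}(i) and encode it as a counter game with zero marks and target. Put
$\xi=2^{-\ell-3}$. By Lemma~\ref{lem:counter}, the counter game has value $1$ if $w\in\cL$ and at
most $1-4\xi$ otherwise. Proposition~\ref{prop:embed} gives a call problem started at zero. With
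$v=M+s(1-2\xi)$, its value $V_0$ satisfies
\begin{equation}
 V_0\ge v+s\xi\quad\text{if }w\in\cL,\qquad\qquad V_0\le v-s\xi\quad\text{otherwise}.
 \label{eq:gap}
\end{equation}

We next turn the comparison with $v$ into the decision whether to search at all. Let $c_{\min}$
be the smallest cost in this call problem, and put
\[
 G=\Bigl\lceil\sum_i\max|X_i|\Bigr\rceil,\qquad T=2+\lceil 2G/c_{\min}\rceil,\qquad \gamma_1=s\xi/T,
\]
where the sum is over all its signals. Move the starting score to $b=-G$. Add a mean-zero
\emph{gate} signal of cost $v/T$, equal to $G$ with probability $1/T$ and to $-G/(T-1)$ otherwise.
The score never exceeds $G$, and it can be positive only if the gate has been observed to equal
$G$. Any policy that starts with a signal other than the gate therefore has value at most
\[
 G/T-c_{\min}\le-G/T\le-\gamma_1 .
\]
Observing the gate first leads with probability $1/T$ to the previous problem, and otherwise to
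a state of value zero. Its value is $(V_0-v)/T$. By~\eqref{eq:gap}, this is at least $\gamma_1$ if
$w\in\cL$ and at most $-\gamma_1$ otherwise. Also $b\le-\gamma_1$.

Apply Lemma~\ref{lem:transfer} to the problem with the gate, using the least admissible $\bar M$
and any $\varepsilon\le\gamma_1/(4\bar M^2)$ whose reciprocal is an integer. The error in that
lemma is at most $\gamma_1/2$. With $\gamma=\varepsilon^2\gamma_1/4$, we obtain (a) if $w\in\cL$
and (b) otherwise.

The numbers $R$ and $1/\xi$ are polynomially bounded in $|w|$. By Proposition~\ref{prop:embed}, so
are $N$, $G$, $T$, $\bar M$, $1/\gamma_1$ and every numerator and denominator in the call problem.
The one-bit instance can therefore be written in unary in the stated time, and~\eqref{eq:quant}
holds for a suitable $\rho$.
\end{proof}

\begin{remark}[The role of collection rights]\label{rem:collection}
If every box of a one-bit instance is collectable, a reading of one ends the search. An optimal
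policy is then a list of boxes to open until the first success. The value of a list can be
computed in polynomial time, so deciding whether $V^\star>0$ is in $\mathsf{NP}$. For readings in
$\{0,1\}$, the proxies are therefore necessary for Theorem~\ref{thm:main} unless
$\mathsf{NP}=\PSPACE$. If every ladder is required to end in a collectable stage, one can append
to each proxy a costly stage that always reads zero, without changing any value.
\end{remark}

\section{Comparative Statics: The Prior and the First Inspection}
\label{sec:prior}

For fixed boxes, the value of each policy is affine in the prior. Hence $V^\star$ is convex, and
the priors at which stopping is optimal form an interval. Selection is less regular:
\citet[Proposition~6]{vu2026staged} give two ladders for which the first inspection follows the
pattern $A,B,A,B$ as the prior increases. In fact every pattern computable in polynomial space
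occurs.

\begin{theorem}[Universality of the first inspection]\label{thm:prior}
Let $\cL\in\PSPACE$. Given $k$, one can construct in time polynomial in $k$ the boxes of a one-bit
instance, with data in binary, two proxies $A$ and $B$ among them, and a rational $\eta>0$, with
the following property. For every $j\in\{0,\ldots,2^k-1\}$, the uniquely optimal first action at
prior $p_j=1/2-j\eta$ is to open $A$ if the $k$-digit binary expansion of $j$ belongs to $\cL$,
and to open $B$ otherwise.
\end{theorem}

Taking $\cL$ to be the odd numbers gives at least $2^k-1$ changes of the first inspection with
polynomially many boxes. In the proof, the player first announces an answer, then declares the
digits of the prior, and then proves the answer for those digits.

\begin{proof}
The language $\cL'=\{1w:w\in\cL\}\cup\{0w:w\notin\cL\}$ is in $\PSPACE$. Take its formula game for
inputs of length $k+1$ from Lemma~\ref{lem:formula}(ii), and encode it as a counter game. Let $A$
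and $B$ be the selectors that set $v_1$ to one and to zero. For $h=1,\ldots,k$, give mark $2^{-h}$
to the selector that sets $v_{h+1}$ to one. All other marks are zero. Put
\[
 \xi=\tfrac14\min\{4^{-k},2^{-\ell-1}\}.
\]
Fix $j$ and use the target $y=j2^{-k}$. Call $A$ \emph{correct} if the expansion of $j$ is in
$\cL$, and call $B$ correct otherwise.

After the correct selector, the player can set $v_2,\ldots,v_{k+1}$ to the digits of $j$. This
makes $e=0$, and $F$ can then be reached surely. The correct selector therefore has value $1$.

Now consider a deterministic strategy that starts differently. If it tosses a coin or quits
before leaving the first $k+1$ stations, it cannot end in $F$ by Lemma~\ref{lem:counter}, and its
payoff is at most zero. Otherwise it starts with the incorrect selector and deterministically
sets $v_2,\ldots,v_{k+1}$ to the digits of some $j'$. No marked job is permitted at any position
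reachable afterwards, so $e=(j'-j)2^{-k}$ at the end. If $j'\ne j$, the payoff is at most
$1-4^{-k}$. If $j'=j$, the declared input is outside $\cL'$, and the expected payoff is at most
$1-2^{-\ell-1}$. Every first action other than the correct selector thus has value at most $1-4\xi$.

Apply Proposition~\ref{prop:embed}. Its signals and costs do not depend on $j$, and the starting
score is $b=-\omega j2^{-k}$. The correct selector has value at least $a(y)+s(1-\xi)$, while every
other first action has value at most $a(y)+s(1-3\xi)$. This includes stopping, whose value is
$\max\{0,b\}$. Apply Lemma~\ref{lem:transfer} with one $\bar M$ valid for all $j$ and with
$\varepsilon=s\xi/(4\bar M^2)$. The errors are at most $s\xi/2$, so the correct selector remains
uniquely optimal. The prior is $1/2-j\eta$ with $\eta=\varepsilon\omega2^{-k-1}$. Since $R$ and
$\log(1/\xi)$ are polynomial in $k$, so is the running time.
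\end{proof}

\section{Consequences for Search under Sharing}
\label{sec:consequences}

\paragraph{Approximation and policy size.}
Proposition~5 of \citet{vu2026staged} excludes rules that see only the separate laws of the
candidates. The next result also applies to rules that see the entire joint law. Its last part
allows unlimited preprocessing of each instance, and so covers trained networks and precomputed
index tables of polynomial size. Here $\mathsf{MA}$ is the class of languages with short proofs
that can be checked in randomized polynomial time. The equality $\mathsf{MA}=\PSPACE$ would
collapse the polynomial hierarchy.

\begin{corollary}[No approximation and no short policies]\label{cor:policies}
Fix $d\ge1$, and let $n$ denote the length of a unary one-bit instance.
\begin{enumerate}
\item[(i)] Unless $\mathsf P=\PSPACE$, no deterministic algorithm computes $V^\star$ to additive
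error $\zeta$ in time polynomial in $n$ and $1/\zeta$, and none computes it within any finite
factor in polynomial time.
\item[(ii)] Unless $\mathsf{BPP}=\PSPACE$, no randomized polynomial-time policy has expected
utility at least $V^\star/n^d$ on every instance.
\item[(iii)] Unless $\mathsf{MA}=\PSPACE$, there are infinitely many instances on which no
randomized circuit of size $n^d$, mapping histories to actions, has expected utility at least
$V^\star/n^d$.
\end{enumerate}
\end{corollary}
\begin{proof}
Either algorithm in (i) would separate $V^\star=0$ from $V^\star\ge\gamma$.

A policy as in (ii) or (iii) earns at least $\gamma/n^d$ in case (a) of Theorem~\ref{thm:main}.
In case (b), every policy earns at most zero; we treat an invalid action as a stop. Utilities lie
in $[-N,1]$. By Hoeffding's inequality, polynomially many simulated runs separate these two cases
with high probability. For (ii) this is a $\mathsf{BPP}$ algorithm for a PSPACE-complete problem.
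For (iii), if suitable circuits existed for all but finitely many instances, they would serve as
$\mathsf{MA}$ proofs of case (a).
\end{proof}

\paragraph{Weak sharing.}
Corollary~2 of \citet{vu2026staged} bounds the regret of the recomputed index by
$2H\sup\eta_i\sum_{j\ne i}B_j\Lambda_j$, in their notation. For a one-bit instance, their horizon
$H$ is $N$, their dispersion $\eta_i$ is at most $\Lambda/2$, their sensitivity $\Lambda_j$ is at
most $\Lambda$, and their range $B_j$ is at most $2$. The index therefore has regret at most
$2N^2\Lambda^2$. One might hope to remove this leading term by a perturbative correction to the
index. No efficiently computable correction does so.

\begin{corollary}[The quadratic order is optimal]\label{cor:order}
Fix $C,d,a>0$. Unless $\mathsf{BPP}=\PSPACE$, no randomized polynomial-time policy has regret at
most $CN^d\Lambda^{2+a}$ on every unary one-bit instance.
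\end{corollary}
\begin{proof}
In Theorem~\ref{thm:main}, write $\rho=\rho(|w|)$. Choose a polynomially bounded integer
$1/\varepsilon\ge\rho$ with $\varepsilon^a\le1/(2C\rho^{d+3+a})$. By~\eqref{eq:quant}, the regret
would be at most $\varepsilon^2/(2\rho)\le\gamma/2$. The policy would earn at least $\gamma/2$ in
case (a) and at most zero in case (b). Simulation separates these cases, as in
Corollary~\ref{cor:policies}.
\end{proof}

\paragraph{Classical formulations.}
Once a reading can be informative while lying below the outside option, designated collection is
no longer needed. Unequal costs are not needed either.

\begin{corollary}[Weitzman's and Wald's problems]\label{cor:classical}
The following statements hold for unary data and observations that are independent given one bit.
\begin{enumerate}
\item[(i)] Distinguishing (a) from (b) in Theorem~\ref{thm:main} is PSPACE-hard when every box is
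collectable, readings lie in $\{-1,0,1\}$, and the outside option is zero. One may also require
either that each box has two possible readings or that all costs are equal.
\item[(ii)] For the objective of opening costs plus smallest value found, as in
\citet{chawla2023}, it is PSPACE-hard to distinguish optimal cost $1$ from optimal cost at most
$1-\gamma$.
\item[(iii)] For two simple hypotheses and single-use binary tests, it is PSPACE-hard to
approximate the minimum of error probability plus expected testing cost to within a given unary
additive error. It is also PSPACE-hard to decide whether any test should be performed.
\end{enumerate}
\end{corollary}
\begin{proof}
Start from an instance constructed in Theorem~\ref{thm:main}, and write $c_i\le1/2$ for its proxy
costs.

(i) Subtract one from every proxy reading and make it collectable. It never exceeds the outside
option, so no value changes. This gives two readings per box.

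For equal costs, put $\mu=\gamma/N^2$ and let every box cost $\mu/2$. Proxy $i$ now reads one with
probability $\mu(1/2-c_i)$, independently of everything else, and otherwise gives its shifted
reading. Multiply the success probabilities of the prize box by $\mu$. Stopping is optimal after
a reading of one. A deterministic policy is therefore described by its behavior until that event,
which is a policy for the original instance that ignores the reading of the prize box. Such
policies attain every original $Q^\star(i)$.

Condition on $\Theta$ and on the original proxy readings. The planned sequence of boxes is then
fixed, and each box in it is reached with probability at least $1-N\mu$. When reached, a proxy has
expected net reward $-\mu c_i$ and the prize box has expected net reward $\mu\Theta\varepsilon/2$.
These are $\mu$ times the original amounts, and each has magnitude at most $\mu/2$. The policy's
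new value is thus within $N^2\mu^2/2=\mu\gamma/2$ of $\mu$ times its old value. Cases (a) and (b)
persist with gap $\mu\gamma/2$.

(ii) In the two-reading instance of (i), give each box the value one minus its reading, and add a
free box of value one. The optimal cost is $1-V^\star$.

(iii) Use the proxies as tests, with their costs multiplied by $2/\varepsilon$. Let $I=1$ mean
declaring $\Theta=+1$. The error indicator is $\mathbf 1\{\Theta=+1\}-I\Theta$. Identify $I$ with
the decision to open the prize box, whose expected net reward is $\Theta\varepsilon/2$. The risk
of a testing policy is then $p-2/\varepsilon$ times the corresponding expected utility, in the
sense that utility $x$ gives risk $p-2x/\varepsilon$. The optimal risk is at most
$p-2\gamma/\varepsilon$ in case (a), and attaining it requires a test because opening the prize box
first has negative value. In case (b) the optimal risk is $p$, and performing any test is suboptimal.
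\end{proof}

\section{Conclusion}
\label{sec:conclusion}

A common component with two values takes Pandora's problem from an index rule to
PSPACE-completeness. The posterior is a single number, but together with the set of unopened
boxes it supports general games against nature. The hardness is present with unary data and
two-valued readings, it affects the decision whether to search at all, and it persists as sharing
weakens. In the order of its dependence on the sharing strength, the regret bound for the
recomputed index cannot be improved by an efficient policy unless $\mathsf{BPP}=\PSPACE$.

These are worst-case results. The gap in Theorem~\ref{thm:main} is the reciprocal of a polynomial
of high degree, which we have not tried to reduce. The theorem does not exclude polynomial-time
algorithms for a fixed additive error, and it does not imply that the index performs poorly on
typical surrogates. Theorem~\ref{thm:prior} uses binary data and exponentially close priors. The
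construction relies on strongly skewed signals, so it does not apply to a Gaussian model with one
common factor. It also leaves open the complexity of two-hypothesis testing under zero--one loss
when all tests have the same cost.

\begin{thebibliography}{99}

\bibitem[Arora and Barak(2009)]{arora2009}
S.~Arora and B.~Barak.
\newblock \emph{Computational Complexity: A Modern Approach}. Cambridge University Press, 2009.

\bibitem[Bowers et~al.(2025)]{bowers2025}
R.~Bowers, E.~Lindgren, and B.~Waggoner.
\newblock Combinatorial Markov search. arXiv:2502.08976, 2025.

\bibitem[Chawla et~al.(2020)]{chawla2020}
S.~Chawla, E.~Gergatsouli, Y.~Teng, C.~Tzamos, and R.~Zhang.
\newblock Pandora's box with correlations: Learning and approximation. In \emph{FOCS}, 2020.

\bibitem[Chawla et~al.(2023)]{chawla2023}
S.~Chawla, E.~Gergatsouli, J.~McMahan, and C.~Tzamos.
\newblock Approximating Pandora's box with correlations. In \emph{APPROX/RANDOM}, 2023.
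arXiv:2108.12976.

\bibitem[Chernoff(1959)]{chernoff1959}
H.~Chernoff.
\newblock Sequential design of experiments. \emph{Annals of Mathematical Statistics},
30(3):755--770, 1959.

\bibitem[Condon et~al.(1997)]{condon1997}
A.~Condon, J.~Feigenbaum, C.~Lund, and P.~Shor.
\newblock Random debaters and the hardness of approximating stochastic functions.
\emph{SIAM Journal on Computing}, 26(2):369--400, 1997.

\bibitem[Dean et~al.(2005)]{dean2005}
B.~C. Dean, M.~X. Goemans, and J.~Vondr\'ak.
\newblock Adaptivity and approximation for stochastic packing problems. In \emph{SODA}, 2005.

\bibitem[Fu et~al.(2023)]{fu2023}
H.~Fu, J.~Li, and D.~Liu.
\newblock Pandora box problem with nonobligatory inspection: Hardness and approximation scheme.
In \emph{STOC}, 2023.

\bibitem[Gergatsouli and Tzamos(2023)]{gergatsouli2023}
E.~Gergatsouli and C.~Tzamos.
\newblock Weitzman's rule for Pandora's box with correlations. In \emph{NeurIPS}, 2023.

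\bibitem[Klabjan et~al.(2014)]{klabjan2014}
D.~Klabjan, W.~Olszewski, and A.~Wolinsky.
\newblock Attributes. \emph{Games and Economic Behavior}, 88:190--206, 2014.

\bibitem[Krause and Guestrin(2009)]{krause2009}
A.~Krause and C.~Guestrin.
\newblock Optimal value of information in graphical models.
\emph{Journal of Artificial Intelligence Research}, 35:557--591, 2009.

\bibitem[Papadimitriou(1985)]{papadimitriou1985}
C.~H. Papadimitriou.
\newblock Games against nature. \emph{Journal of Computer and System Sciences},
31(2):288--301, 1985.

\bibitem[Papadimitriou and Tsitsiklis(1987)]{papadimitriou1987}
C.~H. Papadimitriou and J.~N. Tsitsiklis.
\newblock The complexity of Markov decision processes. \emph{Mathematics of Operations Research},
12(3):441--450, 1987.

\bibitem[Papadimitriou et~al.(2021)]{papadimitriou2021}
C.~Papadimitriou, T.~Pollner, A.~Saberi, and D.~Wajc.
\newblock Online stochastic max-weight bipartite matching: Beyond prophet inequalities.
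In \emph{EC}, 2021.

\bibitem[Savage(1971)]{savage1971}
L.~J. Savage.
\newblock Elicitation of personal probabilities and expectations.
\emph{Journal of the American Statistical Association}, 66(336):783--801, 1971.

\bibitem[Schaefer(1978)]{schaefer1978}
T.~J. Schaefer.
\newblock On the complexity of some two-person perfect-information games.
\emph{Journal of Computer and System Sciences}, 16(2):185--225, 1978.

\bibitem[Shamir(1992)]{shamir1992}
A.~Shamir.
\newblock IP = PSPACE. \emph{Journal of the ACM}, 39(4):869--877, 1992.

\bibitem[Vu et~al.(2026)]{vu2026staged}
L.~Vu, J.~B. Choi, B.~Ravindran, and Z.~Fu.
\newblock The staged Pandora's box: Reservation indices for multi-fidelity Bayesian optimization.
arXiv:2611.02722, 2026.

\bibitem[Wald(1947)]{wald1947}
A.~Wald.
\newblock \emph{Sequential Analysis}. Wiley, 1947.

\bibitem[Weitzman(1979)]{weitzman1979}
M.~L. Weitzman.
\newblock Optimal search for the best alternative. \emph{Econometrica}, 47(3):641--654, 1979.

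\bibitem[Xie et~al.(2024)]{xie2024pbgi}
Q.~Xie, R.~Astudillo, P.~I. Frazier, Z.~Scully, and A.~Terenin.
\newblock Cost-aware Bayesian optimization via the Pandora's box Gittins index.
In \emph{NeurIPS}, 2024.

\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:setting}}
\label{app:standard}

\begin{proof}[Proof of Proposition~\ref{prop:space}]
Let $h$ be a set of opened boxes together with their readings. Write $\pi(h)$ for the probability
of those readings and $q(h)$ for the largest collectable one, or zero if there is none. The number
$\pi(h)$ is a sum of two explicit products. The optimal continuation value at $h$, multiplied by
$\pi(h)$, satisfies
\[
 W(h)=\max\Bigl\{\pi(h)q(h),\ \max_{i\text{ unopened}}
 \bigl[-c_i\pi(h)+W(h,Y_i=0)+W(h,Y_i=1)\bigr]\Bigr\}.
\]
At the empty history, $W$ is $V^\star$ and the bracketed terms are the $Q^\star(i)$. Every
quantity has magnitude at most $N+1$, and becomes an integer when multiplied by the product of
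all input denominators. The recursion has depth $N$, so depth-first evaluation uses polynomial
space.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:formula}]
We use the theorem of \citet{shamir1992} in its public-coin form with perfect completeness
\citep[see also][Chapter~8]{arora2009}. For every $\cL\in\PSPACE$ there is a protocol in which a
prover and a verifier alternately send bit strings. The number and lengths of the messages are
polynomial and depend only on $|w|$. The verifier's messages are independent and uniformly random,
and acceptance is a polynomial-time predicate of $w$ and the transcript. If $w\in\cL$, some prover
is accepted with probability one. Otherwise every prover is accepted with probability at most
$1/2$.

Make the prover's bits chosen variables and the verifier's bits drawn variables, in the order
sent. Express the acceptance predicate as a polynomial-size circuit of fan-in at most two. For (i),
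fix $w$ in the circuit. For (ii), put $k$ chosen variables for $w$ at the front. Append one chosen
variable for each gate. Take the usual clauses stating that every gate is evaluated correctly and
that the output is one, and repeat a clause until their number is a power of two, $2^\ell\ge2$.

If $w\in\cL$, the player follows the successful prover and evaluates the gates correctly, which
satisfies every clause. If $w\notin\cL$, the transcript is rejected with probability at least
$1/2$ under any strategy. On that event, every setting of the gate variables violates some
clause, and a violated clause is selected with probability at least $2^{-\ell}$. The player
therefore loses with probability at least $2^{-\ell-1}$.
\end{proof}

\end{document}
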